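\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\title{Polynomial Lipschitz bounds for deep random neural networks in every input dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
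\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{abstract}
We prove that the Lipschitz constant of a deep Gaussian neural network grows only polynomially with the depth, whatever the input dimension. The result covers bias-free ReLU networks with He initialization and $\tanh$ networks with Xavier initialization and arbitrary biases. If the width satisfies $n\ge CL^2(1+\log(L/\eta))$, then with probability at least $1-\eta$ the composition of $L$ hidden layers is $CL^C$-Lipschitz on all of $\R^n$. Without biases its Lipschitz constant is also at least $c\sqrt L$. Earlier polynomial bounds required a width much larger than the input dimension. The main tool is an inequality for the Wills functional, which shows that $\ell$ random layers compress the whole space to a set of effective dimension $O(n/\ell)$. As consequences, we bound all mixed derivatives of $\tanh$ networks under a width condition that does not involve the input dimension, and we obtain the bound $C\sqrt{n_0\log(eL)}$ for scalar ReLU networks with $n_0$ inputs from width $CL(n_0+L)\log(eL)$ on.
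\end{abstract}

\maketitle

\section{Introduction}

The Xavier and He initializations \cite{GB,He} are designed so that a fixed perturbation of a fixed input is not amplified in mean square. Robustness is a stronger requirement, because an adversary chooses both the input and the perturbation after seeing the weights \cite{Sz}. The relevant quantity is the Euclidean Lipschitz constant
\[
 \Lip(f):=\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|}.
\]
Multiplying the operator norms of the weight matrices bounds it by an exponential function of the depth $L$. A basic question about random networks is whether the true growth is polynomial.

The known positive answers take a union bound over a net of the input space, and they need the width $n$ to be much larger than the input dimension $n_0$. For images, and for differential equations with many uncertain parameters, $n_0$ is often comparable to $n$ or larger. A net then has at least $e^{cn}$ points, while a fixed perturbation is amplified by $e^t$ with probability roughly $e^{-ct^2n/L}$. A direct union bound therefore cannot get below $e^{c\sqrt L}$. We show that the growth is polynomial nevertheless. The reason is that most of the adversary's $n$ degrees of freedom are lost on the way to the deep layers.

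\subsection{Related work.}
Our starting point is the paper of Dick, Feischl and Zehetgruber \cite{DFZ}. For $\tanh$ networks with Xavier initialization, they bound the square-free mixed derivatives on $[0,1]^{n_0}$ polynomially in the depth, and the Lipschitz constant by $C\sqrt{n_0}$, provided that
\begin{equation}\label{eq:oldwidth}
 n\ge C\bigl(L^3n_0^2(1+\log n_0)+L^2(1+\log(L/\eta))\bigr).
\end{equation}
Such estimates enter the analysis of quasi-Monte Carlo (QMC) integration and training \cite{DKLNS,LMRS}, where one wants to let $n_0$ tend to infinity.

For scalar ReLU networks with $n\ge Cn_0$, Geuchen, St\"oger, Telaar and Voigtlaender \cite{GSTV} prove the upper bound $C^L\sqrt{Ln_0\log(n/n_0)}$. Without biases, Buchanan, Gilboa and Wright \cite{BGW} obtain $C\sqrt{n_0\log n}$ when $n$ exceeds $n_0^4L$ by logarithmic factors. Dirksen, Finke, Geuchen, St\"oger and Voigtlaender \cite{DFGSV} find the exact order $\sqrt{n_0\log(eL)}$ for $n\ge Cn_0L^6\log(eL)$, using chaining for the gradient. We are not aware of a polynomial bound, for either activation, that allows $n_0\ge n$.

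Much more is known at one or two fixed inputs. The Jacobian at a fixed input is studied in \cite{PSG,HN}, and adversarial perturbations of a fixed input in \cite{BBC,MW}. The angle between two fixed inputs of a wide ReLU network decays like $1/\ell$ with the depth \cite{HDR,BGW}. For products of Gaussian matrices, the loss of dimension that we exploit is visible in the Lyapunov spectrum \cite{HP}. We need versions of the last two phenomena that hold for all inputs of a nonlinear network at once.

Our tools come from convex geometry. The Wills functional was connected to Gaussian processes by Vitale \cite{Vi}, and to metric entropy and contractions by Mourtada \cite{Mo}. We combine it with Gordon's min--max theorem \cite{Go}. Applying that theorem to exponential moments is an idea used by Stojnic \cite{St}.

\subsection{Setting and main result.}
Let $G_1,G_2,\ldots$ be independent $n\times n$ matrices with independent standard normal entries. For $x\in\R^{n_0}$ put
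\[
 h^{(0)}(x):=\sigma\bigl(W^{(0)}x+b^{(0)}\bigr),\qquad
 h^{(\ell)}(x):=\sigma\bigl(n^{-1/2}G_\ell h^{(\ell-1)}(x)+b^{(\ell)}\bigr),
\]
where $\sigma$ acts componentwise and $W^{(0)}\in\R^{n\times n_0}$. We treat two models.
\begin{itemize}
\item[(R)] $\sigma(t)=\sqrt2\max\{t,0\}$ and all biases vanish. This is the ReLU network with He initialization.
\item[(T)] $\sigma=\tanh$ and the biases are arbitrary fixed vectors. This is the Xavier model of \cite{DFZ}.
\end{itemize}
Define
\[
 F_\ell(y):=n^{-1/2}\sigma\bigl(G_\ell y+b^{(\ell)}\bigr),\qquad
 F_{k,\ell}:=F_\ell\circ\cdots\circ F_{k+1}:\R^n\to\R^n .
\]
The map that sends $h^{(k)}$ to $h^{(\ell)}$ is $h\mapsto\sqrt n\,F_{k,\ell}(h/\sqrt n)$. It has the same Lipschitz constant as $F_{k,\ell}$.

\begin{theorem}\label{thm:main}
There are universal constants $C,c>0$ with the following property in both models. Let $L\in\N$, $\eta\in(0,1)$ and
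\begin{equation}\label{eq:width}
 n\ge CL^2\bigl(1+\log(L/\eta)\bigr).
\end{equation}
Then, with probability at least $1-\eta$,
\[
 \Lip(F_{k,\ell})\le C(\ell-k)^C\qquad\text{for all }0\le k<\ell\le L.
\]
If the biases vanish, then also $\Lip(F_{k,\ell})\ge c\sqrt{\ell-k}$ on the same event.
\end{theorem}

Condition \eqref{eq:width} is \eqref{eq:oldwidth} with the dimension-dependent term deleted. The theorem gives $\Lip(h^{(L)})\le CL^C\|W^{(0)}\|$ simultaneously for all $n_0$ and all input matrices. Without biases, it shows that $\log\Lip(F_{0,L})$ is of exact order $\log L$ for large $L$.

\subsection{Contributions.}
The argument consists of the following steps.
\begin{enumerate}
\item We prove that one random layer essentially does not increase the Wills functional of a set, even after the image has been slightly dilated. Iterating over $M$ layers gives covering numbers with logarithm $O(n/M)$ at the relevant scale. No linearization is involved.
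\item We show that a block of $m$ layers acts boundedly on tangent vectors, provided that the base points have entropy at most $cn/m$ at the natural scale of the block. The tangent vectors may range over any bounded set.
\item We combine the loss of dimension with the contraction of pairs of points. This gives an entropy bound at every depth with no factor $\log\ell$. Each doubling of the depth then costs a constant factor, which proves the polynomial bound.
\item We deduce bounds for scalar ReLU networks and for all mixed derivatives of $\tanh$ networks, including repeated derivatives.
\end{enumerate}
These steps occupy Sections~\ref{sec:entropy} to~\ref{sec:cons}. The Gaussian tools are stated in the appendix.

\subsection{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\B$ for the closed unit ball of $\R^n$, and $[n]:=\{1,\ldots,n\}$. The positive and negative parts of a vector $y$ are $y_\pm\ge0$. The letters $g,\xi,\gamma$ denote independent standard Gaussian vectors, independent of the network, and $\varphi$ is the standard Gaussian density. We abbreviate $\E[X;\cE]:=\E[X\mathbf 1_{\cE}]$.

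For a bounded set $T$, let $N(T,r)$ be the least size of an $r$-net contained in $T$, and put
\[
 \rad(T):=\sup_{x\in T}|x|,\qquad
 w(T):=\E_g\sup_{x\in T}\ip gx,\qquad
 w_p(T):=\Bigl(\E_g\sup_{x\in T}|\ip gx|^p\Bigr)^{1/p}.
\]
All upper bounds on such quantities are regarded as true for the empty set.

The constants $C,c>0$ are universal and may change from line to line. We assume \eqref{eq:width} throughout, and its constant is chosen last. An event holds \emph{with high probability} if it fails with probability at most $CL^3e^{-cn/L^2}$. By \eqref{eq:width}, this can be made smaller than any fixed fraction of $\eta$.

Put $z_\ell(x):=G_\ell F_{0,\ell-1}(x)+b^{(\ell)}$ and $D_\ell(x):=\diag\sigma'(z_\ell(x))$, with $\sigma'(0):=0$ in (R). Set
\[
 J_{0,\ell}(x):=n^{-\ell/2}D_\ell(x)G_\ell\cdots D_1(x)G_1,
\]
and define $J_{k,\ell}$ in the same way from the layers $k+1,\ldots,\ell$. Then
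\begin{equation}\label{eq:lipjac}
 \Lip(F_{0,\ell})\le\sup_x\|J_{0,\ell}(x)\|.
\end{equation}
In (R), this holds because every segment splits into finitely many open pieces on which each preactivation is positive, negative or identically zero. On each piece $J_{0,\ell}$ gives the derivative along the segment.

To treat both models together, we put
\[
 \begin{array}{llll}
 \alpha:=1,&\cS:=S^{n-1},&\widehat y:=y/|y|&\text{in (R)},\\
 \alpha:=2,&\cS:=\B,&\widehat y:=y&\text{in (T)}.
 \end{array}
\]
In (R) we have $J_{k,\ell}(y)=J_{k,\ell}(\widehat y)$ for $y\neq0$, $J_{k,\ell}(0)=0$ for $k<\ell$, and
\begin{equation}\label{eq:normalize}
 |\widehat x-\widehat y|\le|x-y|/\sqrt{|x||y|}.
\end{equation}
We write $\widehat F_{k,\ell}(x)$ for the normalization of $F_{k,\ell}(x)$. In (R), points mapped to zero are discarded from image sets $\widehat F_{k,\ell}(T)$.

\section{Entropy bounds for images of random layers}\label{sec:entropy}

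The Wills functional of a bounded set $T\subset\R^n$ is
\[
 \cW(T):=\int_{\R^n}\sup_{x\in T}\varphi(t-x)\,dt=\E\sup_{x\in T}e^{\ip gx-|x|^2/2}.
\]
Our first lemma is a union bound in which $\cW$ takes the place of the cardinality. In this section $G$ and $F$ denote any one of the $G_\ell$ and the corresponding $F_\ell$, with bias $b$.

\begin{lemma}\label{lem:union}
If $T\subset\R^n$ is bounded and $f:\R^n\to\R$ is $s$-Lipschitz, then
\[
 \E\sup_{x\in T}e^{f(Gx)}\le\cW(sT)\,\E\sup_{x\in T}e^{f(|x|\xi)}.
\]
For $T\subseteq S^{n-1}$, the right-hand side is at most $e^{sw(T)}\,\E e^{f(\xi)}$.
\end{lemma}
\begin{proof}
We have $f(z)=\sup_y\min_{|v|=s}\bigl(f(y)+\ip v{z-y}\bigr)$. Let $\zeta$ be an independent standard normal variable. For $|v|=s$ put
\[
 X_{x,v}:=\ip v{Gx}+s|x|\zeta,\qquad Y_{x,v}:=|x|\ip v\xi+s\ip\gamma x.
\]
Then
\[
 \E X_{x,v}X_{x',v'}-\E Y_{x,v}Y_{x',v'}=\bigl(s^2-\ip v{v'}\bigr)\bigl(|x||x'|-\ip x{x'}\bigr)\ge0,
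\]
with equality if $x=x'$. Apply Theorem~\ref{thm:gordon} with outer index $(x,y)$, inner index $v$ and shifts $f(y)-\ip vy-s^2|x|^2/2$. We start with finite index sets, and let first the inner and then the outer set become dense. It follows that
\[
 \sup_{x\in T}\bigl(f(Gx)+s|x|\zeta-s^2|x|^2/2\bigr)
\]
is stochastically dominated by
\[
 \sup_{x\in T}\bigl(f(|x|\xi)+s\ip\gamma x-s^2|x|^2/2\bigr).
\]
Take exponential moments. In the first expression, moving $\E_\zeta$ inside the supremum only decreases the value and leaves $\E\sup_xe^{f(Gx)}$. In the second, split the supremum and use the independence of $\xi$ and $\gamma$. The last assertion follows from Lemma~\ref{lem:wills}(a).
\end{proof}

The next lemma says that a neuron of either model contributes no more than a linear neuron.

\begin{lemma}\label{lem:neuron}
For $\tau,\lambda>0$ and $z\in\R$ let
\[
 \Lambda(z):=\int_\R\sup_{\delta\in\R}\varphi\bigl(t-\tau\sigma(z+\delta)\bigr)e^{-\lambda\delta^2/2}\,dt.
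\]
In \textup{(T)} we have $\Lambda(z)\le\sqrt{1+\tau^2/\lambda}$. In \textup{(R)} we have $\frac12(\Lambda(z)+\Lambda(-z))\le\sqrt{1+\tau^2/\lambda}$.
\end{lemma}
\begin{proof}
Completing the square gives, for $a\in\R$ and $\rho>0$,
\[
 \int_\R K(t)\,dt=\sqrt{1+\rho},\qquad\text{where}\quad K(t):=\sup_{y\in\R}\varphi(t-y)e^{-(y-a)^2/(2\rho)}.
\]
Since $\tanh$ is $1$-Lipschitz, the claim in (T) follows with $a=\tau\sigma(z)$ and $\rho=\tau^2/\lambda$.

In (R), assume $z\ge0$ and take $a=\sqrt2\tau z$ and $\rho=2\tau^2/\lambda$. Let $K_\pm(t)$ be the supremum in $K(t)$ restricted to $\pm y\ge0$. Then $\Lambda(z)=\int K_+$. After the reflection $(t,y)\mapsto(-t,-y)$, we also have $\Lambda(-z)=\int\max\{\varphi,K_-\}$. The function of $y$ under the supremum is log-concave, so one of $K_\pm(t)$ is attained at $y=0$. Hence $\min\{K_+,K_-\}\le\varphi$, which implies
\[
 K_++\max\{\varphi,K_-\}\le\varphi+K.
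\]
Thus $\Lambda(z)+\Lambda(-z)\le1+\sqrt{1+\rho}\le2\sqrt{1+\rho/2}$.
\end{proof}

\begin{proposition}\label{prop:onelayer}
If $T\subseteq2\B$, $s>0$ and $\kappa\ge1/n$, then
\[
 \E\,\cW\bigl(se^\kappa F(T)\bigr)\le en\,(1+2s\sqrt n)\,e^{4n\kappa^2}\,\cW(sT).
\]
\end{proposition}
\begin{proof}
Put $\tau:=se^\kappa/\sqrt n$. For $t\in\R^n$ define an $s$-Lipschitz function $f_t$ by
\[
 e^{f_t(z)}:=\sup_{\Delta\in\R^n}\varphi\bigl(t-\tau\sigma(z+b+\Delta)\bigr)e^{-s|\Delta|}.
\]
The choice $\Delta=0$ shows that $\cW(se^\kappa F(T))\le\int\sup_{x\in T}e^{f_t(Gx)}\,dt$. By Lemma~\ref{lem:union} and the fundamental theorem of calculus in the radius,
\begin{equation}\label{eq:radial}
 \E\,\cW\bigl(se^\kappa F(T)\bigr)\le\cW(sT)\,\E\int_{\R^n}\Bigl(e^{f_t(0)}+s|\xi|\int_0^2e^{f_t(r\xi)}\,dr\Bigr)dt.
\end{equation}
Given $\Delta$, choose $i\in\N$ with $i-1\le s|\Delta|/2\le i$. Then
\[
 s|\Delta|\ge i-1+\lambda_i|\Delta|^2/2,\qquad\lambda_i:=s^2/(2i).
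\]
For fixed $i$, the supremum over $\Delta$ and the integral over $t$ now factor over the coordinates. Condition on $|\xi_1|,\ldots,|\xi_n|$ and average over the signs. Lemma~\ref{lem:neuron} gives, for every $r\ge0$,
\[
 \E_{\rm signs}\int e^{f_t(r\xi)}\,dt\le\sum_{i\ge1}e^{1-i}\Bigl(1+\frac{2ie^{2\kappa}}n\Bigr)^{n/2}.
\]
Concavity of the logarithm yields $\log(1+y)\le4\kappa-1+e^{-4\kappa}(1+y)\le8\kappa^2+e^{-4\kappa}y$. The sum is therefore at most
\[
 e^{1+4n\kappa^2}\sum_{i\ge1}e^{-i(1-e^{-2\kappa})}\le en\,e^{4n\kappa^2}.
\]
Insert this into \eqref{eq:radial} and use $\E|\xi|\le\sqrt n$.
\end{proof}

The cost $4n\kappa^2$ is quadratic in the dilation $\kappa$. Spreading a given dilation over many layers therefore makes it cheap.

\begin{proposition}\label{prop:compress}
Let $M\in[L]$, $\vartheta\ge1/n$, and $T\subseteq\B$ with $w(T)\le\vartheta\sqrt{n/M}$. Put $T^{(0)}:=T$ and $T^{(j)}:=F_j(T^{(j-1)})\cap2\B$. With probability at least $1-2e^{-n/M}$,
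\[
 \log N\bigl(T^{(M)},\vartheta e^{-u}\bigr)\le C\frac nM(1+u)^2\qquad\text{for all }u\ge0.
\]
\end{proposition}
\begin{proof}
Let $k:=n/M$ and $s:=\sqrt k/\vartheta\le n^2$. By Lemma~\ref{lem:wills}(a), $\log\cW(sT)\le k$. For $v\in\N$, apply Proposition~\ref{prop:onelayer} $M$ times with $\kappa=v/M$. Since $M\log n\le k$ by \eqref{eq:width},
\[
 \log\E\,\cW\bigl(se^vT^{(M)}\bigr)\le k+4kv^2+M(v+C\log n)\le Ckv^2.
\]
By Markov's inequality, $\log\cW(se^vT^{(M)})\le(C+1)kv^2$ for all $v\in\N$, except with probability $\sum_ve^{-kv^2}\le2e^{-k}$. Lemma~\ref{lem:wills}(b) then gives $\log N(T^{(M)},C\vartheta ve^{-v})\le Ckv^2$. Take $v=\lceil2u+C'\rceil$ with a sufficiently large constant $C'$.
\end{proof}

\section{High probability bounds for a block of layers}\label{sec:block}

In this section $c_0$ is a sufficiently small and $m_0$ a sufficiently large universal constant. We fix an integer $m$, a number $p$ and a deterministic set $T\subseteq\cS$ such that
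\begin{equation}\label{eq:H}
 \begin{gathered}
 m_0\le m\le\sqrt{c_0n},\qquad 2\le p\le c_0n/m,\\
 \log N(T,\theta e^{-u})\le p(1+u)^2\quad\text{for all }u\in\N_0,\qquad\text{where }\theta:=m^{-1/\alpha}.
 \end{gathered}
\end{equation}
Let $\cN_u\subseteq T$ be corresponding nets, and choose $\pi_ux\in\cN_u$ with $|x-\pi_ux|\le\theta e^{-u}$. We call the pairs $(\pi_ux,\pi_{u+1}x)$, $x\in T$, the \emph{links of level $u$}. There are at most $e^{5p(1+u)^2}$ of them.

We repeatedly use the following consequence of $t\le e^{t-1}$. For $X_1,\ldots,X_n\ge0$ and $r>0$,
\begin{equation}\label{eq:mgf}
 \Bigl(\frac1n\sum_{k=1}^nX_k\Bigr)^{r/2}\le e^{-r/2}\prod_{k=1}^ne^{\lambda X_k},\qquad\lambda:=\frac r{2n}.
\end{equation}
Moreover, if $X\ge0$ and $\E e^{X/8}\le2$, then $\E e^{\lambda X}\le1+\lambda\E X+C\lambda^2$ for $|\lambda|\le c$.

\begin{lemma}\label{lem:step}
Let $F$ be one layer.
\begin{enumerate}
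\item[(a)] For $x,y\in\R^n$ and $r\ge1$, we have $\E|F(x)-F(y)|^r\le|x-y|^re^{Cr^2/n}$.
\item[(b)] For $x,y\in\cS$, $d:=|x-y|$ and $1\le r\le cn$, we have $\E|F(x)-F(y)|^r\le d^re^{-crd^\alpha+Cr^2/n}$.
\item[(c)] In \textup{(R)}, let $y\in\cS$ and $R:=|F(y)|$. Then $\Prob(R<1/2)\le2e^{-cn}$, and $\E[R^{-r};R\ge1/2]\le2e^{Cr^2/n}$ for $1\le r\le cn$.
\end{enumerate}
\end{lemma}
\begin{proof}
The ratio $|F(x)-F(y)|^2/|x-y|^2$ is an average of $n$ independent variables, each at most twice the square of a standard normal variable. Their means are at most one. In (R), this follows from symmetry and $(a_+-a'_+)^2+(a_--a'_-)^2\le(a-a')^2$. So \eqref{eq:mgf} proves (a) for $r\le cn$. For larger $r$, the $L^r$-norm of $|F(x)-F(y)|/|x-y|$ is at most $\sqrt2(1+C\sqrt{r/n})\le e^{C'r/n}$.

By the same argument, (b) follows once $\E|F(x)-F(y)|^2\le d^2(1-cd^\alpha)$. In (R), let $\phi$ be the angle between $x$ and $y$. The arc-cosine formula \cite{CS} gives
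\[
 \E|F(x)-F(y)|^2=d^2-\tfrac2\pi(\sin\phi-\phi\cos\phi)\le d^2-cd^3.
\]
In (T), use $d\le2$ and, with $t=a-a'$,
\[
 (\tanh a-\tanh a')^2\le4\tanh^2(t/2)\le t^2-c\min\{t^4,1\}.
\]

In (c), $R^2$ is an average of the same kind with mean one. The first claim is Bernstein's inequality. The second follows from $R^{-r}\le e^{r|R^2-1|}$, which holds for $R\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:traj}
Assume \eqref{eq:H}. With probability at least $1-Ce^{-c_0n/m}$, the following hold for all $x\in T$, $u\in\N_0$ and $0\le j\le m$:
\begin{enumerate}
\item[(a)] $|F_{0,j}(x)-F_{0,j}(\pi_ux)|\le5\theta e^{-3u/4}$;
\item[(b)] in \textup{(R)}, $|F_{0,j}(x)|\ge e^{-6}$;
\item[(c)] $\diam\widehat F_{0,m}(T)\le C\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $q:=c_0n/m$. Then $q\ge p$ and $q\ge m$.

(a) Let $(y,y')$ be a link of level $u$. Iterate Lemma~\ref{lem:step}(a) with $r=40q(1+u)$. For small $c_0$, Markov's inequality gives
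\[
 \Prob\bigl(|F_{0,j}(y)-F_{0,j}(y')|>e^{(1+u)/4}|y-y'|\bigr)\le e^{-9q(1+u)^2}.
\]
Take a union bound over $j$, $u$ and the links. Since $|y-y'|\le2\theta e^{-u}$, summing along the chain $\pi_ux,\pi_{u+1}x,\ldots$ proves (a).

(b) Call a step of a trajectory \emph{regular} if it multiplies the norm by at least $1/2$. By Lemma~\ref{lem:step}(c), all steps of all trajectories from $\cN_0$ are regular, except with probability $2me^{q-cn}$. Iterating the same lemma gives
\[
 \E\bigl[|F_{0,j}(y)|^{-q};\text{the first $j$ steps are regular}\bigr]\le2^me^{Cmq^2/n}\le e^{2q}.
\]
Hence $|F_{0,j}(y)|\ge e^{-5}$ for all $y\in\cN_0$ and $j\le m$, except with further probability $me^{-2q}$. Now use (a) with $u=0$ and $\theta\le1/m_0$.

(c) Fix $y,y'\in\cN_0$ and put $d_j:=|\widehat F_{0,j}(y)-\widehat F_{0,j}(y')|$. In (T) we regard every step as regular. Lemma~\ref{lem:step}(b),(c), inequality \eqref{eq:normalize} and Cauchy--Schwarz give, for some $c_1>0$,
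\[
 \E\bigl[d_{j+1}^q;\text{both steps are regular}\bigm|G_1,\ldots,G_j\bigr]\le2d_j^q\,e^{-c_1qd_j^\alpha+Cq^2/n}.
\]
Put $\Sigma_i:=c_1\sum_{j=i}^{m-1}d_j^\alpha$. Iterating from layer $i$, we see that the conditional expectation of $(d_me^{\Sigma_i})^q$ over regular trajectories is at most $e^{2q}d_i^q$. So, except with further probability $me^{2q}e^{-4q}$, we have $d_me^{\Sigma_i}\le e^6d_i$ for all pairs in $\cN_0$ and all $i<m$. Then
\[
 e^{-\Sigma_{i+1}}-e^{-\Sigma_i}\ge c_1d_i^\alpha e^{-\Sigma_i}\ge c_1e^{-12}d_m^\alpha.
\]
Summing over $i$ gives $md_m^\alpha\le C$. By (a), (b) and \eqref{eq:normalize}, this bound extends from $\cN_0$ to $T$.
\end{proof}

We turn to Jacobians. Fix $j\in[m]$ and write $J:=J_{0,j}$. For $y\in\cS$, let $\cE_y$ be the event that $|F_{0,i}(y)|\ge e^{-6}$ for all $i<j$ in (R), and the sure event in (T).

Chaining will stop at a finite level. Below that level we use perturbed activation patterns. For $\omega\in\{-1,0,1\}^{[j]\times[n]}$, let $J^\omega(y)$ be obtained from $J(y)$ by replacing each $D_i(y)$ with $D_i(y)+\sqrt2\diag(\omega_{i1},\ldots,\omega_{in})$. Given $\varrho\in(0,1)$, define
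\[
 \wt_y(\omega):=\prod_{(i,k):\,\omega_{ik}\ne0}\varrho_{ik},\qquad
 \varrho_{ik}:=\begin{cases}1&\text{in (R), if }|z_i(y)_k|\le\varrho,\\ \varrho&\text{otherwise}.\end{cases}
\]

\begin{lemma}\label{lem:link}
Let $y,y'\in\cS$, $|v|=1$, $\eps\in(0,1]$ and $1\le r\le c\eps^2n$.
\begin{enumerate}
\item[(a)] $\E[|J(y)v|^r;\cE_y]\le e^{Cmr^2/n}$.
\item[(b)] Let $\cE$ be the part of $\cE_y\cap\cE_{y'}$ on which $|\widehat F_{0,i}(y)-\widehat F_{0,i}(y')|^\alpha\le\delta$ for all $i<j$. Then
\[
 \E\bigl[|(J(y)-J(y'))v|^r;\cE\bigr]\le(2\eps)^r\exp\bigl(Cmr^2/n+Cmr\delta/\eps^2\bigr).
\]
\item[(c)] $\displaystyle\E\Bigl[\sum_\omega\wt_y(\omega)\,|(J(y)-J^\omega(y))v|^r;\cE_y\Bigr]\le(2\eps)^r\exp\bigl(Cmr^2/n+Cmn\sqrt\varrho\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_i,v_i'$ be the images of $v$ after $i$ layers of the two products being compared. Put
\[
 Q_i:=|v_i-v_i'|^2+\eps^2|v_i+v_i'|^2,\qquad\text{so that }Q_0=4\eps^2.
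\]
Condition on the first $i$ layers and assume $Q_i>0$. Consider one neuron of layer $i+1$. Denote its weight row by $g$, its diagonal entries in the two products by $D,D'$, and put $\mu_\pm:=(D\pm D')/2$. Let
\[
 Z_1:=\ip g{v_i-v_i'}/\sqrt{Q_i},\qquad Z_2:=\eps\ip g{v_i+v_i'}/\sqrt{Q_i},\qquad Z:=Z_1^2+Z_2^2.
\]
Then $\E Z=1$ and $\E e^{Z/4}\le\sqrt2$. The ratio $Q_{i+1}/Q_i$ is the average over the neurons of
\[
 X:=(\mu_+Z_1+\mu_-Z_2/\eps)^2+(\mu_+Z_2+\eps\mu_-Z_1)^2\le\bigl(|\mu_+|+|\mu_-|/\eps\bigr)^2Z.
\]
For the unperturbed entry $D$ we have $\E D^2Z\le1$. In (R), this follows from the symmetry $g\mapsto-g$. Put $\lambda:=r/(2n)\le c\eps^2$.

(b) Let $z,z'$ be the two preactivations, and let $d$ be the distance of the two normalized states. We claim that $X\le(\chi+\Gamma/\eps^2)Z$, where
\[
 (\chi,\Gamma):=\bigl(D^2,\,2\cdot\mathbf 1_{D\ne D'}\bigr)\text{ in (R)},\qquad
 (\chi,\Gamma):=\bigl(1,\,(\tanh z-\tanh z')^2\bigr)\text{ in (T)}.
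\]
In (R) this is immediate. In (T), the identity $\tanh'=1-\tanh^2$ gives $\mu_-^2\le\Gamma(1-\mu_+)$. By Cauchy--Schwarz,
\[
 (\mu_++|\mu_-|/\eps)^2\le(\mu_+^2+1-\mu_+)(1+\Gamma/\eps^2)\le1+\Gamma/\eps^2.
\]

Next we show that $\E[\Gamma e^{Z/8}]\le Cd^\alpha$. In (T), use $\Gamma\le(z-z')^2$ and Cauchy--Schwarz. In (R), let $P$ project onto a plane containing both states. The event $D\ne D'$ has probability at most $d/2$ and depends only on the direction of $Pg$. We have $Z\le2|Pg|^2+2Z^\perp$, where $Z^\perp$ is $Z$ evaluated at $g-Pg$. Both terms are independent of that direction, and the bound follows.

Since $\chi\le2$, $\Gamma\le4$ and $\lambda/\eps^2$ is small,
\[
 \E e^{\lambda X}\le\E e^{\lambda\chi Z}+\frac\lambda{\eps^2}\,\E\bigl[\Gamma Ze^{6\lambda Z/\eps^2}\bigr]\le1+\lambda+C\lambda^2+C\lambda d^\alpha/\eps^2.
\]
By \eqref{eq:mgf}, the conditional mean of $(Q_{i+1}/Q_i)^{r/2}$ is at most $\exp(Cr^2/n+Crd^\alpha/\eps^2)$. Iteration proves (b). The same bound on $Q_j$, with $y=y'$ and $\eps=1$, proves (a).

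(c) If the entry of $\omega$ at our neuron $k$ is zero, then $X=D^2Z$. Otherwise $X\le9Z/\eps^2$, so $\lambda X\le Z/8$. If the condition defining $\cE_y$ holds at layer $i$, then $\E\varrho_{i+1,k}^2\le C\varrho$. The weighted sum of $e^{\lambda X}$ over the three values of the entry therefore has mean at most
\[
 \E e^{\lambda D^2Z}+2\,\E\bigl[\varrho_{i+1,k}e^{Z/8}\bigr]\le1+\lambda+C\lambda^2+C\sqrt\varrho.
\]
After applying \eqref{eq:mgf}, the sum over $\omega_{i+1,1},\ldots,\omega_{i+1,n}$ factors over the neurons. Iteration proves (c).
\end{proof}

\begin{proposition}\label{prop:block}
Assume \eqref{eq:H}. Let $j\in[m]$, and let $V\subset\R^n$ be bounded and deterministic. With probability at least $1-Ce^{-p}$,
\[
 w_p\bigl(\{J_{0,j}(x)v:x\in T,\ v\in V\}\bigr)\le C\,w_p(V).
\]
\end{proposition}
\begin{proof}
Let $\cG$ be the event of Lemma~\ref{lem:traj}, intersected with the event that $\|G_i\|\le3\sqrt n$ for all $i\le m$. Then $\Prob(\cG)\ge1-Ce^{-p}$. For a matrix $A$ define the seminorm $[A]:=\sup_{v\in V}|\ip g{Av}|$. By Markov's inequality, it suffices to prove
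\begin{equation}\label{eq:goal}
 \Bigl\|\mathbf 1_{\cG}\sup_{x\in T}[J(x)]\Bigr\|_{L^p}\le Cw_p(V),
\end{equation}
where the norm is taken over both the network and $g$. Put
\[
 K:=n/p\ge m/c_0,\quad U:=\lceil9\log K\rceil,\quad\varrho:=K^{-4},\quad\eps_u:=e^{-u/36},\quad r_u:=720p(1+u).
\]
For small $c_0$ and $0\le u\le U$, we have $r_u\le c\eps_u^2n$, because $\eps_u^2\ge\frac12K^{-1/2}$. By Lemma~\ref{lem:wp}(a), we also have
\begin{equation}\label{eq:level}
 e^{5p(1+u)^2/r_u}\,\eps_u\,e^{Cmr_u/n}\,w_{r_u}(V)\le C'e^{-u/100}w_p(V).
\end{equation}
We decompose
\[
 J(x)=J(\pi_0x)+\sum_{u<U}\bigl(J(\pi_{u+1}x)-J(\pi_ux)\bigr)+\bigl(J(x)-J(\pi_Ux)\bigr).
\]

Let $O$ be an orthogonal map fixing $y$ and $y'$. Replacing $G_1$ by $G_1O$ does not change the trajectories of $y$ and $y'$, and it multiplies their Jacobians on the right by $O$. So Lemma~\ref{lem:wp}(b) turns each estimate of Lemma~\ref{lem:link} into the corresponding estimate for $[\,\cdot\,]$, with an additional factor $(3w_r(V))^r$.

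For the first term, sum Lemma~\ref{lem:link}(a) with $r=p$ over $\cN_0$. Its contribution to \eqref{eq:goal} is at most $Cw_p(V)$. On $\cG$, every link of level $u$ satisfies the event in Lemma~\ref{lem:link}(b) with $\delta=Ce^{-3u/4}/m$, so that $m\delta/\eps_u^2\le C$. Sum the moments of order $r_u$ over the links. By \eqref{eq:level}, level $u$ contributes at most $Ce^{-u/100}w_p(V)$.

It remains to treat the last term. Work on $\cG$, fix $x\in T$ and put $y:=\pi_Ux$. Let
\[
 t_{ik}:=\bigl(D_i(x)-D_i(y)\bigr)_{kk}/\sqrt2\in[-1,1].
\]
Let $P_x$ be the law of independent variables $\omega_{ik}$ that equal the sign of $t_{ik}$ with probability $|t_{ik}|$ and vanish otherwise. The product $J^\omega(y)$ is affine in each $\omega_{ik}$. Hence $J(x)=\sum_\omega P_x(\omega)J^\omega(y)$. Jensen's inequality for the power $r_U/2$, followed by Cauchy--Schwarz, gives
\begin{equation}\label{eq:round}
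 [J(x)-J(y)]^{r_U}\le\sum_\omega\frac{P_x(\omega)^2}{\wt_y(\omega)}\ \sum_\omega\wt_y(\omega)\,[J^\omega(y)-J(y)]^{r_U}.
\end{equation}
The first sum equals $\prod_{i,k}\bigl((1-|t_{ik}|)^2+t_{ik}^2/\varrho_{ik}\bigr)$. Factors with $\varrho_{ik}=1$ are at most one. For the other factors, $|t_{ik}|\le|z_i(x)_k-z_i(y)_k|/\varrho$ in both models. By Lemma~\ref{lem:traj}(a) and $m\theta^2\le1$, the logarithm of the product is at most
\[
 \varrho^{-3}\sum_{i\le j}|z_i(x)-z_i(y)|^2\le225\,K^{12}\,n\,e^{-3U/2}\le225p.
\]
The second sum in \eqref{eq:round} depends on $x$ only through $y$. Sum over $y\in\cN_U$ and apply Lemma~\ref{lem:link}(c), noting that $mn\sqrt\varrho\le p$. By \eqref{eq:level}, the last term contributes at most $Cw_p(V)$. This proves \eqref{eq:goal}.
\end{proof}

\section{High probability bounds for deep random networks}\label{sec:deep}

Let $T_\ell:=\widehat F_{0,\ell}(\R^n)\subseteq\cS$ be the set of all normalized states at depth $\ell\ge1$. We will show that $T_\ell$ satisfies \eqref{eq:H} with $m$ proportional to $\ell$. In (R), the normalization requires two preliminary lemmas.

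\begin{lemma}\label{lem:norm}
In \textup{(R)}, let $T\subseteq S^{n-1}$ and let $F$ be one layer. With probability at least $1-2e^{-cn/L^2}$,
\[
 \sup_{x\in T}\bigl||F(x)|-1\bigr|\le\frac{2w(T)}{\sqrt n}+\frac1{8L}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:union} to $f(z)=\pm s(|z_+|-\E|\xi_+|)$. By Gaussian concentration and Markov's inequality, $\bigl||(Gx)_+|-\E|\xi_+|\bigr|\le w(T)+s$ on $T$, except with probability $2e^{-s^2/2}$. Since $|\xi_+|$ has variance at most one, $\bigl|\E|\xi_+|-\sqrt{n/2}\bigr|\le1$. Take $s=\sqrt n/(20L)$.
\end{proof}

\begin{lemma}\label{lem:start}
In \textup{(R)}, for each $\eps\in(0,1)$ there are $\delta,c_\eps,C_\eps>0$ with the following property. If $T\subseteq S^{n-1}$ and $w(T)\le a\sqrt n$ with $\eps\le a\le1$, then $w(\widehat F(T))\le(a-\delta)\sqrt n$ with probability at least $1-C_\eps e^{-c_\eps n}$.
\end{lemma}
\begin{proof}
For $\phi\in[0,\pi]$ put $\zeta^\phi:=\xi\cos\phi+g\sin\phi$. The function
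\[
 \psi(\phi):=\E\min\bigl\{(\xi_1)_-^2,(\zeta^\phi_1)_+^2\bigr\}
\]
is continuous and positive on $(0,\pi)$. Choose $\delta\le\eps/4$ such that $\psi(\phi)\ge11\delta$ whenever $\sin\phi\ge\eps/2$. Except with probability $C_\eps e^{-c_\eps n}$, we have for all $\phi$
\begin{equation}\label{eq:lln}
 \bigl||\zeta^\phi_+|^2-n/2\bigr|\le\delta n,\qquad
 \sum_i\min\bigl\{(\xi_i)_-^2,(\zeta^\phi_i)_+^2\bigr\}\ge(\psi(\phi)-\delta)n.
\end{equation}
This follows from Bernstein's inequality on a finite grid, since both sums are Lipschitz in $\phi$ with constant $C(|\xi|^2+|g|^2)$.

Let $K_g:=\{y:y_+\ne0,\ \ip g{y_+}\ge(a-2\delta)\sqrt n\,|y_+|\}$. Assume \eqref{eq:lln} and take $y\in K_g$. Put $v:=y_+/|y_+|$, and let $I$ be the support of $v$. Write $(\ip\xi v,\ip gv)=r(\cos\phi,\sin\phi)$ with $r>0$. Then $r=\ip{\zeta^\phi}v\le|(\zeta^\phi_+)_I|\le\sqrt n$, and so $\sin\phi\ge\eps/2$. On $I$ the vector $y$ is a multiple of $v$, and off $I$ it is nonpositive. Therefore
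\begin{align*}
 |\xi-y|^2&\ge|\xi_I|^2-\ip\xi v^2+|(\xi_+)_{I^c}|^2
 =|\xi_+|^2+|(\xi_-)_I|^2-r^2+\ip gv^2\\
 &\ge\ip gv^2+|\xi_+|^2-|\zeta^\phi_+|^2+|(\xi_-)_I|^2+|(\zeta^\phi_+)_{I^c}|^2\\
 &\ge\bigl((a-2\delta)^2+8\delta\bigr)n\ge(a+2\delta)^2n.
\end{align*}
For each $g$ with $K_g\ne\emptyset$, apply Lemma~\ref{lem:union} to $f=-s\dist(\cdot,K_g)$. Averaging over $g$ gives
\[
 \Prob(GT\cap K_g\ne\emptyset)\le e^{sa\sqrt n}\bigl(e^{-s(a+2\delta)\sqrt n}+C_\eps e^{-c_\eps n}\bigr).
\]
For $s=c_\eps\sqrt n/2$, this is exponentially small in $n$. On the other hand, suppose $G$ is such that $w(\widehat F(T))>(a-\delta)\sqrt n$. By Gaussian concentration in $g$, the set $GT$ then meets $K_g$ with conditional probability at least $1-e^{-\delta^2n/2}$. The lemma follows after adjusting the constants.
\end{proof}

\begin{proposition}\label{prop:entropy}
There is a universal constant $C_*\ge2$ such that, with high probability, for all $\ell\in[L]$ and $u\ge0$,
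\[
 \diam T_\ell\le C_*\ell^{-1/\alpha},\qquad
 \log N\bigl(T_\ell,\ell^{-1/\alpha}e^{-u}\bigr)\le C_*\frac n\ell(1+u)^2.
\]
\end{proposition}
\begin{proof}
Let $A$ be a large constant, to be fixed below. The constants $C,c$ in Steps 1 to 3 do not depend on $A$. We use the earlier results $O(L)$ times, each time conditionally on the preceding layers. We discard the events on which a hypothesis holds but the corresponding conclusion fails. Their total probability is at most $CLe^{-cn/L^2}$.

Put $S_t:=T_{\ell_0+t}$ for a constant $\ell_0$. We prove by strong induction on $t\le L-\ell_0$ that
\begin{equation}\label{eq:inv}
 w(S_t)\le A\,t^{-1/\alpha}\sqrt{n/t}.
\end{equation}
In (T), take $\ell_0:=0$ and $t_0:=A$. Then \eqref{eq:inv} holds for $t\le t_0$, since $w(\B)\le\sqrt n$. In (R), take $t_0:=100A^2$ and iterate Lemma~\ref{lem:start} with $\eps=t_0^{-3/2}$, starting from $S^{n-1}$. This gives $\ell_0=\ell_0(A)$ such that $w(T_\ell)\le\eps\sqrt n$ for $\ell_0\le\ell\le L$. Again \eqref{eq:inv} holds for $t\le t_0$.

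\emph{Step 1: entropy.} Let $t\ge t_0/2$, and assume \eqref{eq:inv} for all smaller indices. Put $M:=\lfloor t/2\rfloor$. Then $w(S_{t-M})\le\vartheta\sqrt{n/M}$ with $\vartheta:=2At^{-1/\alpha}$, so Proposition~\ref{prop:compress} applies to $S_{t-M}$ and the next $M$ layers.

In (T), the intersections with $2\B$ in that proposition remove nothing. In (R), Lemma~\ref{lem:norm} and \eqref{eq:inv} show that each of these layers multiplies the norm of every state by a factor within $6At^{-3/2}+1/(8L)$ of one. These deviations sum to at most $3A/\sqrt t+1/16\le1/2$. So all trajectories from $S_{t-M}$ keep their norms in $[1/2,2]$. Again nothing is removed, and the final normalization is $2$-Lipschitz by \eqref{eq:normalize}. In both models we obtain
\begin{equation}\label{eq:ent}
 \log N\bigl(S_t,4At^{-1/\alpha}e^{-u}\bigr)\le C\frac nt(1+u)^2\qquad\text{for all }u\ge0.
\end{equation}

\emph{Step 2: diameter.} Let $t>t_0$, and put $m:=\lfloor c\,t/(\log A)^2\rfloor$ with $c$ small. For large $A$ we have $m_0\le m\le t/2$. Step 1 at the index $t-m$ gives
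\[
 \log N\bigl(S_{t-m},m^{-1/\alpha}e^{-u}\bigr)\le C(\log A)^2\frac nt(1+u)^2\le c_0\frac nm(1+u)^2.
\]
Thus \eqref{eq:H} holds for $S_{t-m}$, and Lemma~\ref{lem:traj}(c) yields
\begin{equation}\label{eq:diam}
 \diam S_t\le\Delta:=C(\log A)^2t^{-1/\alpha}.
\end{equation}

\emph{Step 3: width.} By Dudley's inequality, \eqref{eq:ent} and \eqref{eq:diam},
\[
 w(S_t)\le C\sqrt{\frac nt}\int_0^\Delta\Bigl(1+\log_+\frac{4At^{-1/\alpha}}r\Bigr)dr\le C(\log A)^3\,t^{-1/\alpha}\sqrt{\frac nt}.
\]
Fix $A$ so large that $C(\log A)^3\le A$. This closes the induction.

For $\ell>\ell_0+t_0$, the proposition follows from \eqref{eq:ent} and \eqref{eq:diam}. For the remaining bounded values of $\ell$, it follows from $T_\ell\subseteq\B$ and the volumetric covering bound.
\end{proof}

For $X\subseteq\R^n$ and a bounded set $V_0\subset\R^n$, define
\[
 V_\ell:=\{J_{0,\ell}(x)v:x\in X,\ v\in V_0\},\qquad q_\ell:=C_*n/\ell,\qquad\ell_1:=\lceil C_*m_0/c_0\rceil.
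\]

\begin{proposition}\label{prop:tangent}
Let $\ell_1\le k\le L$. With high probability, $w_{q_L}(V_L)\le C(L/k)^Cw_{q_k}(V_k)$.
\end{proposition}
\begin{proof}
For $\ell_1\le\ell<L$, put $m:=\lfloor c_0\ell/C_*\rfloor$ and $\ell':=\min\{\ell+m,L\}$. The chain rule gives
\[
 V_{\ell'}\subseteq\{J_{\ell,\ell'}(y)v:y\in T_\ell,\ v\in V_\ell\}\cup\{0\}.
\]
Condition on the first $\ell$ layers, which determine $T_\ell$ and $V_\ell$. If $T_\ell$ satisfies the entropy bound of Proposition~\ref{prop:entropy}, then \eqref{eq:H} holds with $p=q_\ell$. Proposition~\ref{prop:block} then gives
\[
 w_{q_{\ell'}}(V_{\ell'})\le w_{q_\ell}(V_{\ell'})\le Cw_{q_\ell}(V_\ell),
\]
except with probability $Ce^{-n/L}$. Starting from $k$, we reach $L$ after at most $C\log(eL/k)$ such steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat $F_{0,L}$, with failure probability at most $CLe^{-cn/L^2}$. The same argument applies to each $F_{k,\ell}$ with $\ell-k$ in place of $L$, and a union bound then completes the proof.

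\emph{Upper bound.} Take $X=\R^n$ and $V_0=\B$. Assume $\|G_\ell\|\le3\sqrt n$ for $\ell\le\ell_1$. For these $\ell$ we have $V_\ell\subseteq C\B$, so $w_{q_\ell}(V_\ell)\le C\sqrt n$. Using Proposition~\ref{prop:tangent} with $k=\ell_1$ if $L>\ell_1$, we get
\begin{equation}\label{eq:widthL}
 w_{q_L}(V_L)\le CL^C\sqrt n.
\end{equation}
By \eqref{eq:lipjac} and Lemma~\ref{lem:wp}(a),
\[
 \Lip(F_{0,L})\le\rad(V_L)\le Cq_L^{-1/2}w_{q_L}(V_L)\le CL^{C+1/2}.
\]

\emph{Lower bound.} Fix a unit vector $y_0$. Let $J$ and $D_\ell$ be the Jacobian and the diagonal matrices at the point $y_0$ in (R), and at the origin in (T). In the latter case $D_\ell=I$. Put $D_0:=I$ and $y_\ell:=n^{-1/2}D_\ell G_\ell y_{\ell-1}$, and let $P_\ell$ project onto $y_\ell^\perp$. In both cases $y_\ell$ is an eigenvector of $D_\ell$ with eigenvalue at least one.

By Bernstein's inequality, we may assume that all the numbers $|y_\ell|/|y_{\ell-1}|$ and $\tr(D_\ell^2P_\ell)/n$ are within $1/(4L)$ of one. In particular $1/2\le|y_\ell|\le2$. Condition on all the vectors $G_\ell y_{\ell-1}$. The matrices $G_\ell P_{\ell-1}$ are then independent and standard Gaussian on $y_{\ell-1}^\perp$.

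Define $u_L:=y_L$ and $u_{\ell-1}:=n^{-1/2}G_\ell^\top D_\ell u_\ell$, and put $a_\ell:=|D_\ell u_\ell|^2$. Then $\ip{u_\ell}{y_\ell}=|y_L|^2$ for all $\ell$. Given $u_{\ell+1}$, the vector $P_\ell u_\ell$ is centered Gaussian with covariance $(a_{\ell+1}/n)P_\ell$. Another application of Bernstein's inequality gives, for $0\le\ell<L$,
\[
 a_\ell\ge\frac{\ip{u_\ell}{y_\ell}^2}{|y_\ell|^2}+|D_\ell P_\ell u_\ell|^2\ge\frac1{64}+\Bigl(1-\frac1{2L}\Bigr)a_{\ell+1}.
\]
Hence $|J^\top y_L|^2=a_0\ge L/128$, and $\|J\|\ge c\sqrt L$. On our event, $F_{0,L}$ is almost surely differentiable at the chosen point with derivative $J$. This proves the lower bound.
\end{proof}

\section{Consequences for scalar networks and mixed derivatives}\label{sec:cons}

We first consider the scalar ReLU network in the normalization of \cite{GSTV,DFGSV}. For $n_0\le n$, identify $\R^{n_0}$ with a coordinate subspace of $\R^n$ and put $\Psi(x):=\ip g{F_{0,L}(x)}$ for $x\in\R^{n_0}$. This network has $L$ hidden layers with He initialization and standard normal output weights.

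\begin{corollary}\label{cor:relu}
In \textup{(R)}, assume \eqref{eq:width} and put $p_0:=n_0\log(eL)+\log(1/\eta)$. With probability at least $1-\eta$,
\[
 \Lip(\Psi)\le C\sqrt{p_0}\,\Bigl(1+\frac{Lp_0}n\Bigr)^C.
\]
\end{corollary}
\begin{proof}
Take $X=V_0=S^{n_0-1}$. Then $\Lip(\Psi)\le\sup_{v\in V_L}|\ip gv|$. For any $r\ge1$, this is at most $e\,w_r(V_L)$ except with probability $e^{-r}$. Put $p:=C'p_0$ with $C'$ large. If $p>c_0n/\ell_1$, the claim follows from \eqref{eq:widthL}.

Otherwise let $m:=\min\{\max\{L,\ell_1\},\lfloor c_0n/p\rfloor\}\ge\ell_1$. Since $\log N(X,e^{-u}/m)\le n_0(u+\log(3m))$, condition \eqref{eq:H} holds for $X$. With $k:=\min\{m,L\}$, Proposition~\ref{prop:block} gives $w_p(V_k)\le Cw_p(V_0)\le C\sqrt p$. If $k=L$, we are done. If $k<L$, then $k\ge cn/p$ and $q_k\le Cp$. Lemma~\ref{lem:wp}(a) and Proposition~\ref{prop:tangent} now give $w_{q_L}(V_L)\le C\sqrt p\,(1+Lp/n)^C$.
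\end{proof}

For fixed $\eta$, we obtain $\Lip(\Psi)\le C\sqrt{n_0\log(eL)}$ as soon as $n\ge CL(n_0+L)\log(eL)$. This is the order proved to be sharp in \cite{DFGSV} for $n\ge Cn_0L^6\log(eL)$.

For $\tanh$, the Lipschitz bounds on all blocks of layers imply bounds on derivatives of every order. As in \cite{LMRS}, we pass through a holomorphic extension.

\begin{corollary}\label{cor:tanh}
In \textup{(T)}, assume \eqref{eq:width}. With probability at least $1-\eta$,
\[
 |\partial^\nu h^{(L)}(x)|\le|\nu|!\,(CL^C)^{|\nu|}\prod_{j=1}^{n_0}\beta_j^{\nu_j},\qquad\beta_j:=|W^{(0)}e_j|,
\]
holds simultaneously for all $n_0\in\N$, all $W^{(0)}\in\R^{n\times n_0}$, all $x\in\R^{n_0}$ and all multi-indices $\nu\ne0$. Here $|\nu|:=\sum_j\nu_j$.
\end{corollary}
\begin{proof}
Work on the event that $\|G_\ell\|\le3\sqrt n$ and $\Lip(F_{k,\ell})\le K:=CL^C$ for all $k\le\ell\le L$. Put $r:=c/(LK^2)$. Fix $x\in\R^{n_0}$ and $\zeta\in\C^{n_0}$ with $|W^{(0)}\zeta|\le r$, and let $\delta_\ell:=h^{(\ell)}(x+\zeta)-h^{(\ell)}(x)$. Then $|\delta_0|\le2r$.

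We show inductively that $\delta_\ell$ is well defined and $|\delta_\ell|\le4Kr$. If this holds before layer $\ell$, the preactivations up to layer $\ell$ move by at most $12Kr\le1/2$, so they stay away from the poles of $\tanh$. Let $A_{k,\ell}$ be the real Jacobian of the map $h^{(k)}\mapsto h^{(\ell)}$ at $h^{(k)}(x)$. Taylor's formula in each coordinate gives
\[
 \delta_\ell=A_{0,\ell}\delta_0+\sum_{k=1}^\ell A_{k,\ell}R_k,\qquad|R_k|\le C|\delta_{k-1}|^2.
\]
Hence $|\delta_\ell|\le2Kr+CLK(4Kr)^2\le4Kr$ for small $c$.

We may assume $\beta_j>0$ whenever $\nu_j>0$. Apply Cauchy's estimate to $\delta_L$ in these variables, on the polydisc with radii $r\nu_j/(|\nu|\beta_j)$. Since $|\delta_L|\le1$ and $\nu_j!\le\nu_j^{\nu_j}$,
\[
 |\partial^\nu h^{(L)}(x)|\le(|\nu|/r)^{|\nu|}\prod_j\beta_j^{\nu_j}\le|\nu|!\,(e/r)^{|\nu|}\prod_j\beta_j^{\nu_j}.\qedhere
\]
\end{proof}

A scalar readout multiplies this bound by the norm of its weight vector, which is at most $3$ with high probability under Xavier initialization. The polynomial depth dependence of \cite{DFZ} thus extends to repeated derivatives, to the whole input space, and to widths that do not grow with $n_0$. The bound has the form required in higher-order QMC theory \cite{DKLNS}. Since it is uniform in the input and output weights, it also applies after arbitrary training of those two layers.

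Three limitations remain. First, the exponent given by our proof is large, and we do not determine the optimal one. In particular, under \eqref{eq:oldwidth} the estimates of \cite{DFZ} have a better dependence on the depth. Second, depths beyond order $\sqrt{n/\log n}$ are not covered, mainly because of the prefactor in Proposition~\ref{prop:onelayer}. Third, ReLU networks are treated only without biases.

\section*{Declaration on generative AI assistance}
This paper, including its proofs, was produced by an AI system.

\appendix
\section{Auxiliary results}

We use the following standard facts; see \cite{BLM,Ve}.
\begin{itemize}
\item If $f$ is $s$-Lipschitz, then $\E e^{f(g)-\E f(g)}\le e^{s^2/2}$.
\item $\Prob(\|G_\ell\|>3\sqrt n)\le e^{-n/2}$.
\item An average of $n$ independent variables with uniformly bounded subexponential norms deviates from its mean by more than $t\le1$ with probability at most $2e^{-cnt^2}$ (Bernstein's inequality).
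\item $N(T,r)\le(3/r)^d$ for $r\le1$ and any subset $T$ of the unit ball of $\R^d$.
\item $w(T)\le C\int_0^{\diam T}\sqrt{\log N(T,r)}\,dr$ (Dudley's inequality).
\end{itemize}

The next statement is a special case of Gordon's comparison theorem \cite[Theorem~1.1]{Go}.

\begin{theorem}\label{thm:gordon}
Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays such that, for all indices,
\[
 \E X_{ij}X_{ik}=\E Y_{ij}Y_{ik}\qquad\text{and}\qquad\E X_{ij}X_{lk}\ge\E Y_{ij}Y_{lk}.
\]
Then, for all real numbers $c_{ij}$, the variable $\max_i\min_j(X_{ij}+c_{ij})$ is stochastically dominated by $\max_i\min_j(Y_{ij}+c_{ij})$.
\end{theorem}

Part (a) of the following lemma is McMullen's inequality \cite{McM} in the Gaussian form given by Vitale \cite{Vi}. Part (b) is elementary, and sharper results of this type are in \cite{Mo}.

\begin{lemma}\label{lem:wills}
Let $T\subset\R^n$ be bounded and $s>0$.
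\begin{enumerate}
\item[(a)] $\log\cW(sT)\le s\,w(T)$.
\item[(b)] If $\log\cW(sT)\le H$ with $H\ge1$, then $N(T,\sqrt{24H}/s)\le2e^H$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of \textup{(b)}]
Otherwise $sT$ contains $N:=\lfloor2e^H\rfloor+1\le e^{3H}$ points with mutual distances at least $\sqrt{24H}$. The standard Gaussian measure centered at any of them gives its Voronoi cell mass at least $1-\frac N2e^{-3H}\ge\frac12$. Hence $\cW(sT)\ge N/2>e^H$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:wp}
Let $V\subset\R^n$ be bounded and $1\le p\le r$.
\begin{enumerate}
\item[(a)] $c\sqrt p\,\rad(V)\le w_p(V)\le w_r(V)\le C\sqrt{r/p}\;w_p(V)$.
\item[(b)] Let $E$ be a subspace of dimension at most two. Let $\mu$ be a finite measure on $n\times n$ matrices that is invariant under $A\mapsto AO$ for every orthogonal $O$ fixing $E$ pointwise. Then
\[
 \int w_r(AV)^r\,d\mu(A)\le\bigl(3w_r(V)\bigr)^r\sup_{|v|=1}\int|Av|^r\,d\mu(A).
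\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first inequality follows by considering a single $v\in V$, and the second is H\"older's inequality. Gaussian concentration gives $w_r(V)\le w_1(V)+C\sqrt r\,\rad(V)$, which implies the third.

(b) We may assume that $\mu$ is a probability measure. Let $A$ have law $\mu$, independently of $g$, and put $Y:=A^\top g$. Split $\R^n$ orthogonally into $E^\perp$ and at most two lines. Let $P$ project onto one of these summands, and let $v_0$ be a unit vector in it.

The law of $PY$ is rotation invariant on that summand. For $E^\perp$ this is the hypothesis, and for a line it follows from the symmetry of $g$. Thus $PY$ and $Pg$ differ in law only through their lengths, which are independent of their directions. Therefore
\[
 \E\sup_{v\in V}|\ip{PY}v|^r=\frac{\E|\ip Y{v_0}|^r}{\E|\ip g{v_0}|^r}\,\E\sup_{v\in V}|\ip{Pg}v|^r\le\E|Av_0|^r\;w_r(V)^r,
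\]
where the last step uses Jensen's inequality for $g-Pg$. Add the at most three contributions by Minkowski's inequality.
\end{proof}

\end{document}
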